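# Continuous Greedy with Taylor Estimators via Telescoping Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the guarantee of Özcan, Moharrer, and Ioannidis [1] for continuous greedy with a Taylor series gradient estimator. The guarantee is false as printed: its discretization term lacks a factor of the order of the matroid rank $r$. We prove it with that term multiplied by $r+1$, under the same hypotheses and with the same bias term, and show that this factor is optimal up to a constant. The proof uses first derivatives only. One telescoping sum replaces the usual smoothness analysis.

## 1 Introduction.

The continuous greedy algorithm [2, 3] maximizes a monotone submodular function $f$ over a matroid $\mathcal M$ within a factor approaching $1-1/e$. It follows the gradient of the multilinear relaxation $G$, which is usually estimated by sampling. Özcan et al. [1] estimate it deterministically, through a polynomial approximation of degree $L$. Their main theorem asserts that, after $K$ iterations,

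$$G(\mathbf y_K)\ \ge\ \Big(1-\frac1e\Big)G(\mathbf y^*)-D\,\varepsilon(L)-\frac{P}{2K}. \tag{1.1}$$

Here $\mathbf y^*$ maximizes $G$ over the matroid polytope, $D$ is the largest Euclidean norm in this polytope, $\varepsilon(L)$ is the estimator bias, and $P=2\max_{\mathbf x\in\mathcal M}f(\mathbf x)$.

The proof in [1] uses $P$ as a Lipschitz constant for directional derivatives of $G$. This is not valid in general, and **(1.1) itself is false, even with exact gradients**. We therefore cannot prove it verbatim. Our results are the following.

- We prove (1.1) with $P$ replaced by $(r+1)P$, where $r$ is the rank of $\mathcal M$. The conclusion of [1], a ratio arbitrarily close to $1-1/e$ without sampling, thus holds in full.
- The proof needs no Hessian bound, Lipschitz constant, or second-order expansion. The gradient only decreases during a run, and we add up its decreases.
- The same argument gives (1.1) verbatim whenever the Lipschitz property used in [1] does hold.
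- We show that no factor below $(r-2)/(2e)$ can replace $r+1$, even for large $K$.

Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 states the telescoping lemma and Sec. 5 the main theorem. Sec. 6 gives an application and the counterexample, and Sec. 7 concludes. The proofs are in the appendices.

## 2 Related Work.

**Continuous Greedy.** The algorithm is due to Vondrák [2] and Calinescu et al. [3]. We keep the outline of their analysis: the gradient bounds the optimality gap, so the gap contracts geometrically. Du [4] presents the continuous-time argument through a Lyapunov function and treats discretization separately.

**Discretization via Smoothness.** Bian et al. [5], whose proof is the model for [1], obtain an error $C/(2K)$ by assuming that directional derivatives are $C$-Lipschitz. For multilinear relaxations one can take $C=r^2f_{\max}$, where $f_{\max}$ is the largest value of a singleton. The resulting error term appears in Mokhtari et al. [6] and in the stochastic sequel [7] to [1]. This is the simplest earlier route we know to a correct form of (1.1), and App. D compares it with ours.

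**Other Algorithms.** Badanidiyuru and Vondrák [8] allow long steps by updating marginals within each step. Ganz Rozenman et al. [9] avoid discretization by using a Poisson process. These analyses concern different algorithms from the one in (1.1).

**Connection to Other Works.** The estimator and its bias bound come from [1], which builds on Mahdian et al. [10]. We isolate the estimation error in a single inner product as in [6]. Bounding the gain of a step by the marginals at its endpoint is an idea used in [8]. Our telescoping is a vector version of the textbook error bound for Riemann sums of a monotone function. Our counterexample adapts the familiar tight instances for discrete greedy (cf. [11]) by duplicating elements. We are not aware of an earlier appearance of Lem. 4.1 or of a counterexample to (1.1).

## 3 Technical Preliminaries.

### 3.1 Submodularity and Matroids.

We identify subsets of $V=\{1,\dots,N\}$ with vectors in $\{0,1\}^N$. Inequalities between vectors and the maximum $\vee$ are coordinatewise. Setting coordinate $i$ of $\mathbf x$ to $1$ or $0$ gives $[\mathbf x]_{+i}$ or $[\mathbf x]_{-i}$. A function $f$ is *monotone* if each marginal $f([\mathbf x]_{+i})-f([\mathbf x]_{-i})$ is non-negative. It is *submodular* if each marginal is non-increasing in $\mathbf x$.

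Let $\mathcal M\subseteq\{0,1\}^N$ consist of the independent sets of a matroid of rank $r$, and let $\mathcal P$ be its convex hull. Then $\mathbf 0\in\mathcal P\subseteq[0,1]^N$. Every $\mathbf m\in\mathcal P$ satisfies $\|\mathbf m\|_1\le r$ and $\|\mathbf m\|_2\le D=\sqrt r$.

### 3.2 Multilinear Relaxation.

For $\mathbf y\in[0,1]^N$, write $\mathbf x\sim\mathbf y$ when the $x_i$ are independent Bernoulli variables with means $y_i$. The relaxation $G(\mathbf y)=\mathbb E_{\mathbf x\sim\mathbf y}[f(\mathbf x)]$ is affine in each coordinate, so

$$\partial_iG(\mathbf y)=\mathbb E_{\mathbf x\sim\mathbf y}\big[f([\mathbf x]_{+i})-f([\mathbf x]_{-i})\big]. \tag{3.1}$$

Let $f$ be monotone and submodular. Realize $x_i$ as the indicator of $U_i\le y_i$, with independent uniform $U_i\in[0,1]$. Then (3.1) shows that $\nabla G$ is non-negative and non-increasing in $\mathbf y$. For $\mathbf y\le\mathbf z$, the mean value theorem therefore gives

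$$0\le\langle \mathbf z-\mathbf y,\nabla G(\mathbf z)\rangle\le G(\mathbf z)-G(\mathbf y)\le\langle \mathbf z-\mathbf y,\nabla G(\mathbf y)\rangle. \tag{3.2}$$

### 3.3 Continuous Greedy Algorithm.

Given an integer $K\ge1$ and an estimator $\widehat{\nabla G}$, the algorithm starts from $\mathbf y_0=\mathbf 0$. For $k=0,\dots,K-1$ it computes

$$\mathbf m_k\in\arg\max_{\mathbf m\in\mathcal P}\ \langle\mathbf m,\widehat{\nabla G}(\mathbf y_k)\rangle,\qquad \mathbf y_{k+1}=\mathbf y_k+\frac1K\mathbf m_k. \tag{3.3}$$

Ties are broken arbitrarily. Each $\mathbf y_k$ is a convex combination of $\mathbf 0,\mathbf m_0,\dots,\mathbf m_{k-1}$, so it lies in $\mathcal P$.

**Rounding.** For every $\mathbf y\in\mathcal P$ there is an $\mathbf x\in\mathcal M$ with $f(\mathbf x)\ge G(\mathbf y)$ [3]. Hence $G\le P/2$ on $\mathcal P$. We use this fact only to restate our bound in the notation of (1.1).

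## 4 Multilinear Functions.

Multilinearity plays two roles. The first is computational, and is the basis of [1]. On $\{0,1\}^N$, a polynomial is unchanged when its positive exponents are lowered to one. By independence, its expectation under $\mathbf x\sim\mathbf y$ is the lowered polynomial evaluated at $\mathbf y$, so no sampling is needed.

The second role is in the analysis. Since $G$ is affine in $y_i$,

$$G([\mathbf y]_{+i})=G(\mathbf y)+(1-y_i)\,\partial_iG(\mathbf y). \tag{4.1}$$

The left side is non-decreasing in $\mathbf y$. Any fall in the last term must therefore be paid for by a rise in $G$. This leads to our one lemma, proved in App. A.

**Lemma 4.1.** *Let $f\ge0$ be monotone and submodular. For any $\mathbf 0=\mathbf y_0\le\dots\le\mathbf y_K$ in $[0,1]^N$ and any $\mathbf m_0,\dots,\mathbf m_{K-1}\in\mathcal P$,*

$$\sum_{k=0}^{K-1}\big\langle\mathbf m_k,\nabla G(\mathbf y_k)-\nabla G(\mathbf y_{k+1})\big\rangle\ \le\ (r+1)\,G(\mathbf y_K).$$

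## 5 Main Results.

### 5.1 Motivation and Intuition.

A step is chosen using the gradient at its start. By (3.2), it gains at least what the gradient at its end predicts. The total discretization loss is thus at most $1/K$ times the sum in Lem. 4.1.

Replacing each $\mathbf m_k$ by the all-ones vector makes that sum telescope to at most $\|\nabla G(\mathbf 0)\|_1$. This alone shows that the loss vanishes as $K\to\infty$. The lemma is needed only to obtain the right dependence on the rank.

### 5.2 Assumptions.

The hypotheses are those of [1].

**Assumption 1.** *The objective $f:\{0,1\}^N\to\mathbb R_+$ is both monotone and submodular.*

**Assumption 2.** *One can write $f(\mathbf x)=\sum_{j=1}^M w_jh_j(g_j(\mathbf x))$, with $w_j\in\mathbb R$, $h_j:[0,1]\to\mathbb R_+$, and multilinear $g_j:[0,1]^N\to[0,1]$. There are polynomials $\hat h_{j,L}$ of degree at most $L$ such that, for each $s\in[0,1]$,*

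$$|h_j(s)-\hat h_{j,L}(s)|\le R_{j,L}(s)\qquad\text{and}\qquad \lim_{L\to\infty}R_{j,L}(s)=0.$$

### 5.3 The Polynomial Estimator.

Put $\hat f_L=\sum_jw_j\,\hat h_{j,L}\circ g_j$ and $R_L=\sum_j|w_j|\,R_{j,L}\circ g_j$. The estimator of [1] has coordinates

$$\widehat{\partial_iG}(\mathbf y)=\mathbb E_{\mathbf x\sim\mathbf y}\big[\hat f_L([\mathbf x]_{+i})-\hat f_L([\mathbf x]_{-i})\big], \tag{5.1}$$

evaluated exactly as described in Sec. 4. Since $|f-\hat f_L|\le R_L$, subtracting (5.1) from (3.1) gives

$$\big|\partial_iG(\mathbf y)-\widehat{\partial_iG}(\mathbf y)\big|\le\epsilon_{i,L}(\mathbf y):=\mathbb E_{\mathbf x\sim\mathbf y}\big[R_L([\mathbf x]_{+i})+R_L([\mathbf x]_{-i})\big]. \tag{5.2}$$

The *bias* is $\varepsilon(L)=\max_k\|(\epsilon_{i,L}(\mathbf y_k))_{i\in V}\|_2$. It is at most $2\sqrt N\max_{\mathbf x\in\{0,1\}^N}R_L(\mathbf x)$. This maximum is over a finite set, so $\varepsilon(L)\to0$ as $L\to\infty$, uniformly in $K$.

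The corrected guarantee is as follows, with its proof in App. B.

**Theorem 5.1.** *Under Assumptions 1 and 2, algorithm (3.3) with estimator (5.1) satisfies, for all $K$ and $L$,*

$$
\begin{aligned}
G(\mathbf y_K)&\ge\Big(1-\frac1e\Big)G(\mathbf y^*)-D\,\varepsilon(L)-\frac{r+1}{K}\,G(\mathbf y_K)\\
&\ge\Big(1-\frac1e\Big)G(\mathbf y^*)-D\,\varepsilon(L)-\frac{(r+1)P}{2K}.
\end{aligned}
$$

*If each function $\xi\mapsto G(\mathbf y_k+\xi\mathbf m_k)$ has a $C$-Lipschitz derivative on $[0,1/K]$, the last term may be replaced by $C/(2K)$. For $C=P$ this is (1.1).*

### 5.4 Iteration Complexity.

Suppose that $K\ge(r+1)/\eta$ and that $L$ is large enough for $D\varepsilon(L)\le\eta\,G(\mathbf y^*)$. Since $G(\mathbf y_K)\le G(\mathbf y^*)$, the first inequality of Thm. 5.1 gives the ratio $1-1/e-2\eta$. Thus $O(r/\eta)$ iterations suffice, whatever the size of the ground set.

## 6 Examples.

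### 6.1 Logarithmic Utilities.

The summarization, influence maximization, and facility location objectives of [1] use $h_j(s)=\log(1+s)$, expanded around $1/2$. As computed there, the Lagrange remainder on $[0,1]$ is at most $1/((L+1)2^{L+1})$. Hence Thm. 5.1 applies to them with

$$\varepsilon(L)\le\frac{\sqrt N\,\sum_j|w_j|}{(L+1)2^L}.$$

### 6.2 Coverage with Duplicates.

A step of (3.3) can spend its whole budget on $r$ copies of one element, because the gradient does not register their overlap. App. C constructs an instance where this happens at every step.

**Theorem 6.1.** *Let $r\ge3$, $K\ge2$, and $\eta>0$, and put $q=1-(1-1/K)^r$. There is an instance on a uniform matroid of rank $r$ that satisfies Assumptions 1 and 2, has $G(\mathbf y^*)=1$, $P=2$, and $\varepsilon(L)=0$ for all $L\ge1$, and on which every run of (3.3) gives*

$$G(\mathbf y_K)\le 1-(1-q/r)^K+\eta.$$

By Bernoulli's inequality, the right side is at most $K/r+\eta$. For $r=16$, $K=4$, and $\eta=0.01$, the output has value at most $0.26$. Inequality (1.1) promises at least $1-1/e-1/4>0.38$, so it is false.

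The failure persists for large $K$. For fixed $r$ we have $q/r=1/K-(r-1)/(2K^2)+O(K^{-3})$. Therefore $K\log(1-q/r)=-1+(r-2)/(2K)+O(K^{-2})$, and

$$1-(1-q/r)^K=1-\frac1e-\frac{r-2}{2eK}+O(K^{-2}).$$

Take $\eta=K^{-2}$. If (1.1) holds with last term $c(r)P/(2K)$ on all instances of rank $r$, even just for large $K$, then $c(r)\ge(r-2)/(2e)$. This exceeds $1$ for every $r\ge8$. It also shows that the factor $r+1$ in Thm. 5.1 is optimal up to a constant.

## 7 Conclusion.

Continuous greedy with the Taylor estimator does approach the ratio $1-1/e$, and its worst-case relative discretization error for large $K$ is of order $r/K$. Monotonicity of $G$ and of its gradient, together with multilinearity, suffices to bound this error. Lem. 4.1 does not depend on how the directions are chosen, so it also applies with other gradient estimators.

## A Proof of Lemma 4.1

Here and in App. B, write

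$$\mathbf v_k=\nabla G(\mathbf y_k)\ge\mathbf 0,\qquad \mathbf d_k=\mathbf v_k-\mathbf v_{k+1}\ge\mathbf 0,\qquad \Delta_k=G(\mathbf y_{k+1})-G(\mathbf y_k)\ge0.$$

By (4.1), the inequality $G([\mathbf y_k]_{+i})\le G([\mathbf y_{k+1}]_{+i})$ gives

$$(1-y_{k,i})\,v_{k,i}\le\Delta_k+(1-y_{k+1,i})\,v_{k+1,i}\le\Delta_k+(1-y_{k,i})\,v_{k+1,i}.$$

That is, $d_{k,i}\le\Delta_k+y_{k,i}d_{k,i}$. Multiply by $m_{k,i}\in[0,1]$ and sum over $i$, using $\|\mathbf m_k\|_1\le r$. Then apply $\langle\mathbf y_{k+1}-\mathbf y_k,\mathbf v_{k+1}\rangle\le\Delta_k$ from (3.2):

$$\langle\mathbf m_k,\mathbf d_k\rangle\le r\Delta_k+\langle\mathbf y_k,\mathbf d_k\rangle\le(r+1)\Delta_k+\langle\mathbf y_k,\mathbf v_k\rangle-\langle\mathbf y_{k+1},\mathbf v_{k+1}\rangle.$$

Summed over $k$, the right side telescopes to

$$(r+1)\big(G(\mathbf y_K)-G(\mathbf 0)\big)-\langle\mathbf y_K,\mathbf v_K\rangle\le(r+1)G(\mathbf y_K).\qquad\blacksquare$$

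## B Proof of Theorem 5.1

Let $\hat{\mathbf v}_k=\widehat{\nabla G}(\mathbf y_k)$, so that $\|\mathbf v_k-\hat{\mathbf v}_k\|_2\le\varepsilon(L)$ by (5.2). Since $\langle\mathbf y^*,\mathbf m_k\rangle\ge0$, we also have $\|\mathbf y^*-\mathbf m_k\|_2\le\sqrt2D$. Using (3.2), then the choice of $\mathbf m_k$, and then Cauchy–Schwarz,

$$
\begin{aligned}
G(\mathbf y^*)-G(\mathbf y_k)&\le G(\mathbf y^*\vee\mathbf y_k)-G(\mathbf y_k)\le\langle\mathbf y^*,\mathbf v_k\rangle\\
&\le\langle\mathbf m_k,\mathbf v_k\rangle+\langle\mathbf y^*-\mathbf m_k,\mathbf v_k-\hat{\mathbf v}_k\rangle\\
&\le\langle\mathbf m_k,\mathbf v_k\rangle+\sqrt2D\varepsilon(L).
\end{aligned}
$$

Put $T=\max\{0,\,G(\mathbf y^*)-\sqrt2D\varepsilon(L)\}$. As $G(\mathbf y_k)$ and $\langle\mathbf m_k,\mathbf v_k\rangle$ are non-negative, we get $T-G(\mathbf y_k)\le\langle\mathbf m_k,\mathbf v_k\rangle$. With $\ell_k=\langle\mathbf m_k,\mathbf v_k\rangle-K\Delta_k$, this reads

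$$T-G(\mathbf y_{k+1})\le\Big(1-\frac1K\Big)\big(T-G(\mathbf y_k)\big)+\frac{\ell_k}{K}.$$

By (3.2), $0\le\ell_k\le\langle\mathbf m_k,\mathbf d_k\rangle$. Iterating, with $G(\mathbf 0)\ge0$ and $(1-1/K)^K\le1/e$, gives $T-G(\mathbf y_K)\le T/e+\frac1K\sum_k\ell_k$. Since $\sqrt2\,(1-1/e)<1$,

$$G(\mathbf y_K)\ge\Big(1-\frac1e\Big)G(\mathbf y^*)-D\,\varepsilon(L)-\frac1K\sum_{k=0}^{K-1}\ell_k. \tag{B.1}$$

Lem. 4.1 bounds the sum by $(r+1)G(\mathbf y_K)$, and $G(\mathbf y_K)\le P/2$. This proves both inequalities.

For the last claim, let $\phi(\xi)=G(\mathbf y_k+\xi\mathbf m_k)$. Then $\ell_k=K\int_0^{1/K}(\phi'(0)-\phi'(\xi))\,d\xi\le C/(2K)$, and we substitute this in (B.1). $\blacksquare$

## C Proof of Theorem 6.1

**The instance.** Let $V$ be the disjoint union of blocks $B_0,\dots,B_K$, each of size $r$, and let $\mathcal M$ be the uniform matroid of rank $r$. Choose $1>p_1>\dots>p_K>1/r$, all close to $1/r$. Define

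$$u_0(\mathbf y)=1-\frac1r\sum_{i\in B_0}y_i,\qquad u_j(\mathbf y)=1-p_j+p_j\prod_{i\in B_j}(1-y_i)\quad(1\le j\le K).$$

Let $g=1-\prod_{j=0}^Ku_j$, and let $f$ be its restriction to $\{0,1\}^N$. The blocks are disjoint, so $g$ is multilinear and $G=g$.

For $i\in B_j$, the derivative $\partial_ig=(-\partial_iu_j)\prod_{l\ne j}u_l$ is a product of non-negative, non-increasing functions. Hence Assumption 1 holds. Assumption 2 holds with $M=1$, $w_1=1$, $g_1=g$, $h_1(s)=\hat h_{1,L}(s)=s$, and $R_{1,L}=0$ for $L\ge1$. The estimator is then exact, and $\varepsilon(L)=0$.

Finally, $0\le g\le1$, and $g=1$ at the indicator of $B_0$. So $G(\mathbf y^*)=1$ and $P=2$.

**The run.** We show by induction that $\mathbf y_k$ equals $1/K$ on $B_1\cup\dots\cup B_k$ and $0$ elsewhere. This holds for $k=0$. If it holds for some $k<K$, then for $i\in B_j$,

$$
\frac{\partial_iG(\mathbf y_k)}{1-G(\mathbf y_k)}=\frac{-\partial_iu_j(\mathbf y_k)}{u_j(\mathbf y_k)}=
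\begin{cases}
1/r, & j=0,\\[2pt]
\dfrac{p_j(1-1/K)^{r-1}}{1-p_jq}, & 1\le j\le k,\\[8pt]
p_j, & j>k.
\end{cases}
$$

Since $q\le r/K$, the middle expression at $p_j=1/r$ is at most $(1-1/K)^{r-2}/r<1/r$. By continuity it stays below $1/r$ when $p_j$ is close enough to $1/r$.

The $r$ gradient coordinates in $B_{k+1}$ are therefore positive and strictly larger than all others. The unique maximizer in (3.3) is the indicator of $B_{k+1}$, which completes the induction.

It follows that $G(\mathbf y_K)=1-\prod_{j=1}^K(1-p_jq)$. This is within $\eta$ of $1-(1-q/r)^K$ when the $p_j$ are close enough to $1/r$. $\blacksquare$

## D Comparison to Proofs via Smoothness

**The proof in [1].** The Lipschitz lemma in App. D of [1] argues only that $|G(\mathbf y)-G(\mathbf y')|\le P$. It is then applied as though the derivative of $\xi\mapsto G(\mathbf y+\xi\mathbf m)$ were $P$-Lipschitz. In the instance of App. C,

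$$G(\xi\mathbf m_0)=p_1\big(1-(1-\xi)^r\big).$$

Its second derivative at $0$ has magnitude $p_1r(r-1)>r-1$, while $P=2$.

That proof also passes from $\langle\mathbf m_k,\hat{\mathbf v}_k\rangle$ to $\langle\mathbf m_k,\mathbf v_k\rangle$ without accounting for the estimation error a second time. The stated bias term is nevertheless correct, because $\sqrt2\,(1-1/e)<1$.

**The standard repair.** Following [5, 6], one bounds the mixed second derivatives of $G$ by $f_{\max}$, deduces the directional Lipschitz constant $r^2f_{\max}$, and applies a second-order Taylor inequality at each step. The error is $r^2f_{\max}/(2K)$. App. A replaces these three stages by the monotonicity of (4.1) and a telescoping sum.

If $f(\mathbf 0)=0$ and all singletons are independent, then $f_{\max}\le P/2\le rf_{\max}$. Our error term $(r+1)P/(2K)$ is then never of larger order than $r^2f_{\max}/K$. It is smaller by a factor of order $r$ when a single element carries a constant fraction of the optimum.
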